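# KEEPING UNIFORM PROCESSORS BUSY: A GOLDEN RATIO THRESHOLD FOR EFFICIENT APPROXIMATION SCHEMES ON BALANCED INSTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an instance of makespan scheduling on uniform processors *balanced* if it has a schedule in which all processors finish simultaneously. The known efficient polynomial time approximation schemes (EPTASs) give no lower bound on the loads of the slow processors, even on such instances. We give an EPTAS that, on every balanced instance, keeps each processor busy for time at least $(1/\varphi-\epsilon)OPT$, where $\varphi$ is the golden ratio. Unless FPT = W[1], no EPTAS guarantees a fixed fraction larger than $1/\varphi\approx0.618$ on these instances, although a known polynomial time approximation scheme guarantees the fraction $1-\epsilon$. For arbitrary instances we prove a weaker bound. Given $T_1,T_2$ such that some schedule has all completion times in $[T_1,T_2]$, we find in EPTAS time a schedule with all completion times in $[T_1/2,(1+\epsilon)T_2]$.

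**Key words.** approximation schemes, uniform processors, mixed integer programming, parameterized complexity

**AMS subject classifications.** 90B35, 68W25, 90C11, 68Q27

## 1. Introduction

An instance $I$ of $Q||C_{max}$ consists of $n$ jobs with sizes $p_j$ and $m$ processors with speeds $s_i$, all positive rationals in binary encoding. A schedule assigns every job to a processor. The completion time $C_i$ of processor $i$ is the total size of its jobs divided by $s_i$, and $OPT$ is the least possible value of $\max_iC_i$. Always $OPT\ge T:=\sum_jp_j/\sum_is_i$. We call $I$ *balanced* if equality holds, that is, if some schedule has $C_i=T$ for all $i$.

A polynomial time approximation scheme (PTAS) computes a schedule of length at most $(1+\epsilon)OPT$ in polynomial time for each fixed $\epsilon>0$. It is an EPTAS if its running time is $f(1/\epsilon)poly(|I|)$ for a computable function $f$. Jansen [13] gave the first EPTAS for $Q||C_{max}$. It solves a mixed integer linear program (MILP) in which the slow processors are treated fractionally. The jobs lost in rounding are moved to the fastest processors, where they hardly matter. This step can leave slow processors without work. We ask whether that is inherent: *how busy can an EPTAS keep every processor when an optimal schedule has no idle time at all?*

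**Results.** Let $\varphi=(1+\sqrt5)/2$. Our two main theorems locate the answer at $1/\varphi$.

**Theorem 1.1.** *There is an EPTAS for $Q||C_{max}$ whose schedule, on every balanced instance, satisfies*
$$(1/\varphi-\epsilon)\,OPT\le C_i\le(1+\epsilon)\,OPT\qquad\text{for } i=1,\dots,m.$$

**Theorem 1.2.** *Fix $\beta>1/\varphi$. There are a constant $\kappa$ and a polynomial time algorithm that maps a graph $G$ and an integer $2\le k\le|V(G)|$ to an instance of $Q||C_{max}$ with the following properties.*

1. *If $G$ has a clique of size $k$, then the instance is balanced.*
2. *Otherwise no schedule has all completion times in $[\beta T,(1+1/(\kappa k))T]$.*

*Consequently, unless FPT = W[1], no EPTAS guarantees $\min_iC_i\ge\beta\,OPT$ on all balanced instances.*

The last statement follows from the W[1]-hardness of Clique [8], by running the scheme with $\epsilon=1/(\kappa k)$ and inspecting its output. In the same way, a scheme with this guarantee and running time $f(1/\epsilon)|I|^{o(1/\epsilon)}$ would solve Clique in time $g(k)|V(G)|^{o(k)}$ for some function $g$.

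Without the assumption of balance we obtain the factor $1/2$.

**Theorem 1.3.** *Suppose that we are given an arbitrary instance and rationals $0<T_1\le T_2$ such that some schedule has all completion times in $[T_1,T_2]$. Then a schedule with all completion times in $[T_1/2,(1+\epsilon)T_2]$ can be found by one call to an EPTAS for $Q||C_{max}$ and polynomially many further steps.*

For arbitrary instances this leaves a gap between $1/2$ and $1/\varphi$, which we do not close. We also do not decide the endpoint $\beta=1/\varphi$, and we have not optimized the function $f$ in Theorem 1.1. The instances in Theorem 1.2 have an exponentially large ratio of speeds.

The first PTAS for $Q||C_{max}$ is due to Hochbaum and Shmoys [12]. The running time of the EPTAS in [13] was reduced in [15, 4] and recently to $2^{O((1/\epsilon)\log(1/\epsilon))}+O(n)$ arithmetic operations [14]. None of these results bounds the loads from below, and the schemes in [4, 14] discard very slow processors at the outset. EPTASs are also known for $\ell_p$-norms and their combinations with the makespan [9, 16]. Azar and Epstein [2] gave a PTAS for maximizing $\min_iC_i$.

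The closest earlier result is the PTAS of Epstein and Sgall [10] for minimizing $\max_i\psi(C_i)$. It applies to a class of functions that includes $\psi(x)=1+|x-1|$. After scaling to $T=1$, it places all completion times of a balanced instance in $[1-\epsilon,1+\epsilon]$. On identical processors an EPTAS achieves the same [1]. Thus the threshold arises only when we ask for an efficient scheme and allow different speeds. Theorem 1.2 also shows that, unless FPT = W[1], the scheme of [10] cannot be made efficient for its whole class of objectives.

Two-sided load bounds have also been studied for few distinct targets. Buchem et al. [5] handle a constant number of target intervals with a small additive error. Caprara, Kellerer, and Pferschy [6] maximize the least load of identical bins that may not be overfilled, with jobs allowed to remain unpacked.

**Methods.** Following [12], we regard the processors as bins of different capacities. First we give single jobs to some of the small bins, where a bin of capacity $c$ accepts a job of size in $[c/\varphi,c]$. We do this only until enough volume has been saved at the current scale. Afterwards each remaining small bin either has a large reserve of saved volume or sees a gap in the job sizes. The identity $1/\varphi+1/\varphi^2=1$ then implies that the bins fall into blocks with two properties. Jobs from earlier blocks help to fill a bin only through their total volume. Moreover, in each block the small bins that lack a reserve have only a constant number of rounded capacities.

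Next we add volume constraints to the MILP of [13]. We round the initial part of each block by the proximity theorem of Cook et al. [7], and the reserve pays for rounding the rest. As in [13], the jobs lost in rounding go to the largest bins.

In the lower bound, job sizes lie near the powers of a number $r$, and capacities lie near the sums $r^{\lambda-1}+r^\lambda$. If $r^2>r+1$ and $r/(r+1)<\beta$, then no single job is acceptable for any bin. Such an $r$ exists exactly when $\beta>1/\varphi$. This gives a chain of instances of numerical matching with target sums [11], in which we simulate a program with $k+4$ registers. A sum of squares argument in the spirit of Behrend [3] keeps the registers apart at precision $\Theta(1/k)$.

**Organization of the paper.** Section 2 describes the preprocessing and the blocks. Section 3 sets up the MILP, rounds its solution, and proves Theorem 1.1. Sections 4 and 5 prove Theorems 1.2 and 1.3, and each can be read on its own.

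## 2. Modifying the input

In sections 2 and 3 the instance is balanced. Processor $i$ becomes a bin of capacity $c_i=Ts_i$. We sort and scale so that $c_1\le\dots\le c_m=1$. For $0<\epsilon\le1$ put
$$\delta=\frac1{\lceil40/\epsilon\rceil},\qquad\sigma=\frac1{\varphi^2},\qquad\tau=\frac1\varphi-2\delta .$$
Then $\tau+\sigma=1-2\delta$, $2\sigma>\tau$, and $3\sigma>1+2\delta$. Section 3 provides two positive integers $N$ and $\Delta$ that are computed from $\delta$ alone. With these we set
$$F=\frac{416\Delta}{\delta},\qquad\gamma'=\frac{\delta^2}{2(F+1)},\qquad\gamma=\frac{\delta\gamma'}{1200(N+\Delta)}.$$

We go through the bins $i=1,\dots,m$ and either *remove* or *keep* each one. Let $j$ be a largest job still present with $p_j\le c_i$. We assign $j$ to $i$ and remove both if $j$ exists and the following conditions hold:

- $c_i\le\gamma'$ and $p_j\ge c_i/\varphi$;
- $p_j$ exceeds the capacity of every bin kept so far;
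- the total saving so far is less than $Fc_i$.

The *saving* of such a removal is $c_i-p_j$. In all other cases we keep bin $i$. The removed bins already satisfy the bounds of Theorem 1.1.

Let $S(x)$ be the total saving of the removed bins of capacity at most $x$. By the first and third conditions, $S(1)\le(F+1)\gamma'$. A job is *remaining* if it is never removed.

**Lemma 2.1.** *Let $i$ be a kept bin with $c_i\le\gamma'$. Then $S(c_i)\ge Fc_i/\varphi$, or no remaining job has size in $[c_i/\varphi,c_i]$.*

*Proof.* Suppose that a remaining job has size $p\in[c_i/\varphi,c_i]$. Let $h\le i$ be the first kept bin with $c_h\ge p$. The job considered for $h$ had size at least $p$, so it met the first two conditions. Hence the total saving at that time was at least $Fc_h\ge Fc_i/\varphi$. ∎

The next lemma records what is left of the balanced schedule. It is used only in the analysis.

**Lemma 2.2.** *There are disjoint sets $Q_i$ of remaining jobs, one for each kept bin, and weights $0\le w_j\le p_j$ for the remaining jobs, equal to zero outside these sets, such that the following hold.*

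(a) *Any one or two jobs of $Q_i$ have total size at most $c_i$, and $\sum_{j\in Q_i}w_j=c_i$.*

(b) *For every $x$ we have $\sum_{j:\,p_j\le x}(p_j-w_j)\ge S(x)$. Moreover, $\sum_j(p_j-w_j)=S(1)$.*

(c) *The two largest jobs of $Q_i$ (or its only job) have $w_j=p_j$. Ties are broken in a fixed order.*

*Proof.* We maintain (a) and (b) for all bins and jobs not yet removed. Initially we use a balanced schedule and $w_j=p_j$.

Consider the removal of bin $i$ with job $j$. By the choice of $j$, all jobs of $Q_i$ have size at most $p_j$. Suppose first that $j\in Q_h$ for some $h\ne i$. Then $p_j\le c_h$, so $h$ was not kept earlier, and therefore $c_h\ge c_i$. We replace $j$ in $Q_h$ by the jobs of $Q_i$ and multiply their weights by $w_j/c_i\le1$. Two new jobs of $Q_h$ have total size at most $c_i\le c_h$. A new job and an old job fit together because $j$ and the old job did. Thus (a) is preserved. If instead $j$ lies in $Q_i$ or in no set, we set all weights in $Q_i$ to zero.

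In both cases the total weight drops by $c_i$, the total size drops by $p_j$, and only jobs of size at most $p_j$ are affected. For $x\ge p_j$ the sum in (b) therefore grows by exactly $c_i-p_j$. For $x<p_j$ it does not decrease, and $S(x)$ does not change. Thus (b) is preserved.

At the end we redistribute the weight $c_i$ within each $Q_i$, giving full weight to the jobs in order of decreasing size for as long as possible. This preserves (b), and (c) follows from (a). ∎

From now on we consider only kept bins and remaining jobs. We define a *reference packing* $P$ as follows. Bin $i$ receives $Q_i$, unless the size of $Q_i$ exceeds $(1+\delta)c_i$. In that case it receives only the two largest jobs of $Q_i$. Such a set $Q_i$ has size at most $(1+1/\delta)\sum_{j\in Q_i}(p_j-w_j)$. So all jobs not yet placed have total size at most $(1+1/\delta)S(1)\le\delta$. We add them to bin $m$, which is kept since $\gamma'<1$. Every load in $P$ is at most $(1+2\delta)c_i$.

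Next we round job sizes down and capacities up to integral powers of $1+\delta$. A job *type* $t$ consists of the $n_t\ge1$ jobs with rounded size $\hat p_t$. A *class* $\ell$ consists of the $m_\ell\ge1$ bins with rounded capacity $\hat c_\ell$. Classes are numbered in increasing order of capacity, and the last one has rounded capacity 1. A type $t$ is

- *admissible* for $\ell$ if some job of type $t$ fits into some bin of class $\ell$, with respect to the original sizes;
- *small* for $\ell$ if $\hat p_t\le\sigma\hat c_\ell$, and *tiny* for $\ell$ if $\hat p_t\le\delta\hat c_\ell$;
- *large* for $\ell$ if it is admissible and not small.

Small types are admissible, since $\sigma(1+\delta)^2<1$. We use the same words for individual jobs and bins.

We cut the sequence of classes between $\ell$ and $\ell+1$ whenever every type admissible for $\ell$ is small for $\ell+1$. The resulting parts are the *blocks*. A type belongs to the block of the first class for which it is admissible. Thus types of earlier blocks are small for $\ell$, and types that are large for $\ell$ belong to the block of $\ell$.

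The *head* of a block consists of those classes whose rounded capacity is at most 32 times that of its first class. The other classes form its *tail*. The following lemma is where the golden ratio enters.

**Lemma 2.3.** *If class $\ell$ lies in a tail and $\hat c_\ell\le\gamma'$, then $S(\sigma\hat c_\ell)\ge F\hat c_\ell/52$.*

*Proof.* Put $c=\hat c_\ell$ and suppose that $S(\sigma c)<Fc/52$. Since $32\varphi<52$, Lemma 2.1 shows that for each bin with $c_i\in[c/32,\sigma c]$, the interval $[c_i/\varphi,c_i]$ contains no job size.

If classes $e$ and $e+1$ lie in one block, then there are a job size $p$ and a bin $h$ of class $e$ with
$$\hat c_{e+1}/\varphi^2<p\le c_h.\tag{2.1}$$
In particular $\hat c_{e+1}<\varphi^2\hat c_e$. In the block of $\ell$, let $a$ be the first class with $\hat c_a\ge(1+\delta)c/32$, and let $b$ be the last class with $\hat c_b\le\sigma c$. The block starts below $c/32$, so $\hat c_a<\varphi^2(1+\delta)c/32$ and $\hat c_b>c/\varphi^4$. As $\varphi^7(1+\delta)<32$, we get $\hat c_b>\varphi\hat c_a$.

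All bins in classes $a,\dots,b$ have capacity in $[c/32,\sigma c]$. For $a\le e<b$, the job in (2.1) therefore has $p<c_h/\varphi$, which gives $\hat c_{e+1}<\varphi c_h$. So the interval $[c_i/\varphi,c_i]$ of every bin in class $e+1$ overlaps that of $h$. Intervals within one class overlap as well. Hence the union of these intervals over classes $a,\dots,b$ is one interval. It contains no job size, and its left endpoint is at most $\hat c_a/\varphi$. The job in (2.1) for $e=b-1$ must lie to the left of it. This gives $\hat c_b/\varphi^2<\hat c_a/\varphi$, a contradiction. ∎

## 3. Solution for balanced instances

### 3.1. The MILP relaxation

A *configuration* $C$ for class $\ell$ is a possibly empty multiset of admissible, nontiny types whose total rounded size $\hat p(C)$ is at most $(1+2\delta)\hat c_\ell$. Let $a(t,C)$ be the multiplicity of $t$ in $C$. The number of configurations of a class is bounded by an integer $N$ that depends only on $\delta$.

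The *frame* of a configuration, or of a packed bin, consists of its large elements. A frame has at most two elements, because $3\sigma>1+2\delta$, and it is itself a configuration. The *demand* of a frame $R$ in class $\ell$ is
$$d_\ell(R)=\begin{cases}(1-2\delta)\hat c_\ell-\hat p(R)&\text{if }\hat p(R)<\tau\hat c_\ell,\\0&\text{otherwise.}\end{cases}$$
It bounds the volume used when small jobs are added to $R$ one at a time until the load reaches $\tau\hat c_\ell$.

Let $u_{\ell,R}$ denote the number of bins of class $\ell$ with frame $R$. The number of jobs of type $t$ outside frames and the total demand of class $\ell$ are
$$\bar n_t(u)=n_t-\sum_{\ell,R}a(t,R)u_{\ell,R},\qquad D_\ell(u)=\sum_Rd_\ell(R)u_{\ell,R}.$$
For a block $\mathcal B$ and a class $\ell\in\mathcal B$ define
$$\Gamma_{\mathcal B}(u)=\sum_{t\in\mathcal B}\hat p_t\bar n_t(u)-\sum_{e\in\mathcal B}D_e(u),\qquad
\Gamma_\ell(u)=\sum_{\substack{t\in\mathcal B\\ t\text{ small for }\ell}}\hat p_t\bar n_t(u)-\sum_{\substack{e\in\mathcal B\\e\le\ell}}D_e(u).$$
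Here $t$ ranges over types and $e$ over classes. Both expressions involve only variables of $\mathcal B$, and $\Gamma_\ell$ involves only classes up to $\ell$.

Let $\nu_{\mathcal B}$ be the total original size of the jobs of $\mathcal B$ minus the total original capacity of its bins, with the difference divided by $1+\delta$. This number is known to the algorithm. We write $\mathcal B<\ell$ if $\mathcal B$ precedes the block of $\ell$.

The MILP has a variable $x_{\ell,C}\ge0$ for each configuration of each class, and a variable $y_{t,\ell}\ge0$ whenever $t$ is tiny for $\ell$. In it, $u_{\ell,R}$ abbreviates the sum of $x_{\ell,C}$ over the configurations with frame $R$. The constraints are
$$\sum_Cx_{\ell,C}=m_\ell\quad\text{for all }\ell,\tag{3.1}$$
$$\sum_{\ell,C}a(t,C)x_{\ell,C}+\sum_\ell y_{t,\ell}=n_t\quad\text{for all }t,\tag{3.2}$$
$$\sum_C\hat p(C)x_{\ell,C}+\sum_t\hat p_ty_{t,\ell}\le(1+2\delta)m_\ell\hat c_\ell\quad\text{for all }\ell,\tag{3.3}$$
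$$\Gamma_{\mathcal B}(u)\ge\nu_{\mathcal B}\quad\text{for all }\mathcal B,\tag{3.4}$$
$$\sum_{\mathcal B<\ell}\nu_{\mathcal B}+\Gamma_\ell(u)\ge S(\sigma\hat c_\ell)/2\quad\text{for all }\ell.\tag{3.5}$$
We require $x_{\ell,C}$ to be integral when $\hat c_\ell>\gamma$. Constraints (3.1)–(3.3) follow [13]. Each of the additional constraints involves the variables of a single block only.

**Lemma 3.1.** *The reference packing $P$ gives a solution of (3.1)–(3.5) in which all variables are integral.*

*Proof.* Every job in $P$ is admissible for its bin, and the loads are at most $(1+2\delta)c_i$. This gives (3.1)–(3.3).

The frame of bin $i$ consists of the large jobs among the two largest jobs of $Q_i$. Let $L_i\le c_i$ be its original size. Since $(1-2\delta)(1+\delta)^2\le1$, its demand is at most $(c_i-L_i)/(1+\delta)$. The jobs of $\mathcal B$ that lie in frames are exactly the frame jobs of the bins of $\mathcal B$. Hence
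$$(1+\delta)\nu_{\mathcal B}=\sum_{j\in\mathcal B\text{ outside frames}}p_j-\sum_{\text{bins }i\text{ of }\mathcal B}(c_i-L_i)\le(1+\delta)\Gamma_{\mathcal B}(u),$$
which is (3.4).

For (3.5), let $J$ be the set of jobs outside frames that are small for $\ell$. Let $H$ consist of all bins in blocks $\mathcal B<\ell$, together with the bins of positive demand in the classes $e\le\ell$ of the block of $\ell$. By the same estimates, $1+\delta$ times the left side of (3.5) is at least
$$\sum_{j\in J}p_j-\sum_{i\in H}(c_i-L_i).\tag{3.6}$$

By Lemma 2.2(a) and (c), $c_i-L_i$ is the total weight of the jobs of $Q_i$ outside its frame. For $i\in H$ all these jobs lie in $J$. This is clear if $i$ lies in an earlier block. If $i$ has positive demand, then its frame has at most one job, because $2\sigma>\tau$. In that case the other jobs of $Q_i$ are small for $i$ and hence for $\ell$.

Therefore (3.6) is at least $\sum_{j\in J}(p_j-w_j)$. Frame jobs have $p_j=w_j$, and every other job of size at most $\sigma\hat c_\ell$ is in $J$. By Lemma 2.2(b), the sum is at least $S(\sigma\hat c_\ell)$. ∎

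The number of integral variables depends only on $\delta$. So Lenstra's algorithm for mixed integer programs [17] finds a solution $(x,y)$ in time $f(1/\epsilon)poly(|I|)$. From now on $u$ denotes the vector of frame counts of this solution.

### 3.2. Rounding the frames

We use the following proximity theorem, stated here for the zero objective function.

**Theorem 3.2** (see [7]). *Let $A$ be an integral matrix with $q$ columns whose subdeterminants have absolute value at most $\Delta_A$, where $\Delta_A\ge1$. If $Az\le b$ has an integral solution, then for every real solution $z$ there is an integral solution $z'$ with $\|z-z'\|_\infty\le q\Delta_A$.*

**Lemma 3.3.** *There is an integer $\Delta$, computable from $\delta$ alone, for which we can find in time $f(1/\epsilon)poly(|I|)$ an integral vector $u'\ge0$ with the following properties.*

(a) *$\sum_Ru'_{\ell,R}=m_\ell$ for all $\ell$, and $\bar n_t(u')\ge0$ for all $t$.*

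(b) *$\sum_R|u'_{\ell,R}-u_{\ell,R}|\le\Delta$ for all $\ell$, and this sum is zero if $\hat c_\ell>100\gamma$.*

(c) *$u'$ satisfies (3.4) for every block without a tail and (3.5) for every class in a head.*

*Proof.* If the first class of a block has rounded capacity greater than $\gamma$, then $u$ is integral on this block and we leave it unchanged. For any other block consider the following system in the nonnegative variables $u_{\ell,R}$ of its head:

- $\sum_Ru_{\ell,R}=m_\ell$ and (3.5), for each class $\ell$ in the head;
- the frames of the head use at most $n_t$ jobs of type $t$, for each type that is large for a class in the head;
- constraint (3.4), if the block has no tail.

The MILP solution satisfies this system, and by Lemma 3.1 the system has an integral solution. Divide (3.4) and (3.5) by the rounded capacity of the first class. The capacities and large job sizes of the head then become powers of $1+\delta$ between $\sigma$ and 32. So the coefficient matrix belongs to a finite set of rational matrices that can be listed from $\delta$ alone. After clearing denominators, Theorem 3.2 gives an integral solution whose distance from $u$ is bounded in terms of $\delta$. We find one by enumeration and use it for the head. This proves (c).

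In the tail we round down all $u_{\ell,R}$ with $R\ne\emptyset$. Now $\bar n_t$ can be negative only for types that are large for a class of the head. Both the number of these types and their deficits are bounded in terms of $\delta$. The head alone uses at most $n_t$ jobs of type $t$. So we can remove the deficits by decrementing tail variables with $t\in R$ a bounded number of times. Finally we choose $u'_{\ell,\emptyset}$ in the tail so that (a) holds.

The change in each class is bounded in terms of $\delta$. A class is changed only if it had fractional variables, lies in one of the heads just treated, or shares a large type with such a head. Its rounded capacity is then at most $32\gamma/\sigma<100\gamma$. ∎

The supply of small jobs up to class $\ell$, minus the demand up to that class, is
$$\Phi_\ell(u')=\sum_{t\text{ small for }\ell}\hat p_t\bar n_t(u')-\sum_{e\le\ell}D_e(u')=\sum_{\mathcal B<\ell}\Gamma_{\mathcal B}(u')+\Gamma_\ell(u').$$

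**Lemma 3.4.** *$\Phi_\ell(u')\ge-\sigma\hat c_\ell$ for every class $\ell$.*

*Proof.* If no class up to $\ell$ lies in a tail, then Lemma 3.3(c) gives $\Phi_\ell(u')\ge0$. Otherwise let $\ell^*\le\ell$ be the last such class. We apply (3.4) and (3.5) to $u'$ wherever Lemma 3.3(c) permits. For the other terms we apply them to $u$ and subtract the rounding error.

These other terms involve only classes $e\le\ell^*$, and the coefficient of $u_{e,R}$ has absolute value at most $2\hat c_e$. The rounded capacities that are at most a given number $c$ sum to at most $2c/\delta$. By Lemma 3.3(b),
$$\Phi_\ell(u')\ge\frac{S(\sigma\hat c_\ell)}2-\frac{4\Delta}{\delta}\min\{\hat c_{\ell^*},100\gamma\}.$$
If $\hat c_{\ell^*}\le\gamma'$, then by Lemma 2.3 the first term is at least $F\hat c_{\ell^*}/104=4\Delta\hat c_{\ell^*}/\delta$. Otherwise the subtracted term is at most $400\Delta\gamma/\delta\le\gamma'/3\le\sigma\hat c_\ell$. ∎

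### 3.3. Packing the jobs and filling the bins

In the next two lemmas, loads are measured with the rounded sizes.

**Lemma 3.5.** *We can pack all jobs so that the frame counts are $u'$, every job outside the frames is small for its bin, and every bin of class $\ell$ has load at most $(1+4\delta)\hat c_\ell$.*

*Proof.* Round all $x_{\ell,C}$ down. Then decrease them, only as far as necessary, until at most $u'_{\ell,R}$ bins of class $\ell$ have frame $R$. Call the result $x'$. The number of bins of class $\ell$ without a configuration is $g_\ell=\sum_C(x_{\ell,C}-x'_{\ell,C})$. It is at most $N+\Delta$, and it is zero if $\hat c_\ell>100\gamma$. We give these bins bare frames so that the frame counts become $u'$.

We fill the places in the frames with jobs first, which is possible by Lemma 3.3(a). Then we fill the other places in the configurations as long as jobs of the required type are left. By (3.2), the number of unplaced jobs of type $t$ is at most
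$$\sum_\ell y_{t,\ell}+\sum_{\ell,C}a(t,C)(x_{\ell,C}-x'_{\ell,C}).$$

We assign these jobs fractionally to classes for which they are tiny. Start with $y$, and take a volume of at most $2g_\ell\hat c_\ell$ out of class $\ell$ to make room for its bare frames in (3.3). What is taken out, together with the jobs counted by the second sum, has volume at most
$$\sum_\ell4g_\ell\hat c_\ell\le800(N+\Delta)\gamma/\delta\le\delta.$$
The jobs concerned have rounded size at most $100\gamma\le\delta$, and we assign them to the last class. Now class $\ell$ holds a volume of at most $(1+3\delta)m_\ell\hat c_\ell$.

Finally we take the unplaced jobs in order of decreasing size. Each is put into a bin for which it is tiny and whose load is below $(1+3\delta)\hat c_\ell$, where $\ell$ is the class of that bin. Such a bin exists. Indeed, let $e$ be the first class for which the current job is tiny. This job and all earlier ones are fractionally assigned to classes $\ell\ge e$, so by the volume bound these classes cannot all be full yet. ∎

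**Lemma 3.6.** *By moving jobs outside the frames at most $nm$ times, we can also make the load of every bin of class $\ell$ at least $\tau\hat c_\ell$.*

*Proof.* Call a bin *covered* if it meets this bound. We process the bins in increasing order of capacity. While the current bin $i$, of class $\ell$, is not covered, we move to it a job outside the frames that is small for $\ell$. We take this job from a later bin, or from an earlier bin that stays covered without it. The new load of $i$ is below $(\tau+\sigma)\hat c_\ell$, so the properties in Lemma 3.5 are preserved.

Suppose that no such job exists. Then all jobs outside the frames that are small for $\ell$ lie in bins up to $i$. If an earlier bin of class $e$ contains such a job, then it is not covered without that job. So its frame has size below $\tau\hat c_e$ and its load is below $(\tau+\sigma)\hat c_e$. The volume outside its frame is therefore at most its demand. Bin $i$ is not covered, so the volume outside its frame is less than its demand minus $\sigma\hat c_\ell$. All demands are nonnegative, and summing gives $\Phi_\ell(u')<-\sigma\hat c_\ell$. This contradicts Lemma 3.4. ∎

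The whole algorithm consists of the following steps.

**(1)** Compute $T$ and the capacities, and remove bins with single jobs as in section 2.

**(2)** Round the remaining instance and determine the blocks.

**(3)** Solve the MILP (3.1)–(3.5).

**(4)** Round the frame counts, pack the jobs, and cover the bins (Lemmas 3.3, 3.5, and 3.6).

**(5)** If a step fails or the schedule is longer than $(1+\epsilon)T$, return the schedule of the EPTAS in [13] instead.

*Proof of Theorem 1.1.* On a balanced instance all steps succeed. A removed bin has load in $[c_i/\varphi,c_i]$. With the original sizes, a kept bin has load at least $\tau c_i\ge(1/\varphi-\epsilon)c_i$ and at most $(1+\delta)^2(1+4\delta)c_i\le(1+\epsilon)c_i$. On any other instance, step (5) and $T\le OPT$ guarantee length at most $(1+\epsilon)OPT$. The running time is $f(1/\epsilon)poly(|I|)$ for a computable $f$. ∎

## 4. The lower bound

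### 4.1. Layered systems of equations

A *layered system* of width $W$ and range $U$ has integral variables $z_{t,x}\in\{0,\dots,U\}$ for $t=0,\dots,H$ and $x=1,\dots,W$. For each $t\ge1$ and each $x$ it has at most one linear equation, called $(t,x)$. This equation has coefficients $\pm1$ and an integral right side. It involves only variables $z_{t-1,x'}$ and $z_{t,x'}$ with $|x-x'|\le5$. We also require each equation to be satisfiable on its own.

**Lemma 4.1.** *Given a graph $G$ on $\{1,\dots,U\}$ and $2\le k\le U$, we can construct in polynomial time a layered system of width $k+4$ and range $U$ that is solvable if and only if $G$ has a clique of size $k$.*

*Proof.* Regard $z_{t,x}$ as the content of register $x$ after step $t$ of a program. A register that is not changed in a step is copied by $z_{t,x}-z_{t-1,x}=0$. We can swap two neighboring registers, set a register to zero, or add to a register another one within distance 5. We can guess a new value for register $x$ by omitting equation $(t,x)$. We can also test register $x$ by taking $z_{t-1,x}=1$ or $z_{t-1,x}-z_{t-1,x'}=0$ as equation $(t,x)$. After a test the content of register $x$ is arbitrary.

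The program has registers $v_1,\dots,v_k$ and $X,Y,Z,g$. For every pair $i<j$ it does the following.

1. Make $v_i,v_j,X,Y,Z,g$ consecutive by swaps, and set $X,Y,Z$ to zero.
2. For each ordered pair $(v,v')$ of adjacent vertices, guess $g$. Add it $v$ times to $X$, $v'$ times to $Y$, and once to $Z$.
3. Test $Z=1$, $X=v_i$, and $Y=v_j$.

The first test forces one guess to be 1 and all others to be 0. The other two tests then say that $v_i$ and $v_j$ are adjacent. Conversely, a clique gives a run in which all values are at most $U$. ∎

### 4.2. The scheduling instance

Since $\varphi/(1+\varphi)=1/\varphi<\beta$, we can fix a fraction $r=a/b$ in lowest terms with
$$\varphi<r<2,\qquad r/(1+r)<\beta,\qquad a+b>10.$$
Put $K=16^{23}$ and $\Lambda=4aK$. Choose an integer $M_0$ so large that $\eta=(\Lambda+K)/M_0$ satisfies
$$(1+\eta)r<\beta(1+r),\qquad(1+\eta)^2(1+r)<r^2.\tag{4.1}$$
Let $M=M_0(k+4)$, $\kappa=7a^2bM_0$, and $\epsilon=1/(\kappa k)$. Then $\epsilon\le\eta$ and $2M\epsilon<1/(a^2b)$.

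Take the system of Lemma 4.1. Its equations, and the variables that occur in them, are called *nodes*. Variable $z_{t,x}$ has *level* $2t$ and *position* $x$. Equation $(t,x)$ has level $2t-1$ and position $x$. A node of level $\lambda$ and position $x$ has *base* $r^\lambda(M+\Lambda x)$. Each job belongs to a node, and its size is the base of that node plus an *offset*.

The *shift* of equation $E=(t,x)$ is
$$h_E=r^{2t-1}\,16^{(x\bmod11)+11(t\bmod2)}.$$
Two equations with a common variable have different exponents of 16, and their levels differ by at most 2. So their shifts differ by a factor of at least $16/r^2>4$.

*Jobs of a variable.* Let the variable $z$ occur in $d\le22$ equations, with shifts $h_1<\dots<h_d$. Define a closed walk $o_0,o_1,\dots,o_{2d}$ from $o_0=0$ by first adding $h_1,\dots,h_d$ and then subtracting $h_1,\dots,h_d$. The values $o_0,\dots,o_{2d-1}$ are distinct subset sums of the shifts. For each of them we create $U$ jobs of $z$ with that offset. Every equation containing $z$ corresponds to one rising and one falling step of the walk.

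*Jobs of an equation.* Let $E$ have $q$ variables, $q^-$ negative coefficients, and right side $\rho$. Put $n_E=\rho+Uq^-$. This lies in $[0,Uq]$ because $E$ is satisfiable. We create $n_E$ jobs with offset 0, another $n_E$ with offset $2h_E$, and $2Uq-2n_E$ with offset $h_E$.

*Bins.* Let $z$ occur in $E$. If its coefficient is $+1$, we call the corresponding rising step *low* and the falling step *high*. If it is $-1$, we reverse these names. For each of the two steps, with endpoints $o$ and $o+h_E$, we create $U$ bins that *join* $z$ and $E$. Their capacity is
$$\operatorname{base}(z)+\operatorname{base}(E)+o+\begin{cases}h_E&\text{for the low step,}\\2h_E&\text{for the high step.}\end{cases}$$
The speed of a processor is the capacity of its bin. All numbers have polynomial encoding length.

Each node has as many jobs as there are bins joining it to other nodes. In particular $n=2m$, and the bases contribute equally to the total size and the total capacity. The offsets of the jobs of $z$ sum to $U\sum(o+h_E/2)$, taken over the steps of its walk. The offsets of the jobs of $E$ contribute $Uh_E$ for each step corresponding to $E$. Since low and high steps come in pairs, the total size equals the total capacity. Thus $T=1$.

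Call a packing *regular* if each bin is filled exactly, by one job from each of the two nodes that it joins.

**Lemma 4.2.** *A regular packing exists if and only if the layered system is solvable.*

*Proof.* Consider a step of $z$ with endpoints $o$ and $o+h$, where $h=h_E$. The value $o$ is a subset sum of the shifts of $z$ that omits $h$. Since these shifts grow by factors greater than 4, they satisfy no nontrivial linear relation with coefficients in $\{-2,\dots,2\}$. Hence neither $o-h$ nor $o+2h$ is an offset of $z$. So the pairs of offsets of $z$ and $E$ that fill a bin exactly are
$$(o+h,0),\ (o,h)\quad\text{for a low step},\qquad(o+h,h),\ (o,2h)\quad\text{for a high step}.$$

In a regular packing, let $\zeta_e$ bins of the step from $o_{e-1}$ to $o_e$ use offset $o_e$. Counting the jobs with offset $o_e$ gives $\zeta_e+(U-\zeta_{e+1})=U$, with indices taken cyclically. So all $\zeta_e$ are equal, and we take their common value $\zeta$ as the value of $z$. Conversely, every $\zeta\in\{0,\dots,U\}$ describes a way to use exactly the jobs of $z$.

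If $z$ has coefficient $+1$ in $E$, then the bins joining them use $\zeta$ jobs of $E$ with offset 0 and $\zeta$ with offset $2h_E$. If the coefficient is $-1$, both numbers are $U-\zeta$. All their other jobs of $E$ have offset $h_E$. So the jobs of $E$ are used exactly if and only if these numbers sum to $n_E$. By the definition of $n_E$, this is equation $E$. ∎

**Lemma 4.3.** *Every packing with all loads in $[\beta c_i,(1+\epsilon)c_i]$ is regular.*

*Proof.* Say that a bin has level $\lambda$ if it joins nodes of levels $\lambda-1$ and $\lambda$. Offsets at level $\lambda$ lie in $[0,Kr^\lambda]$. Hence a job of level $\lambda$ has size between $r^\lambda M$ and $(1+\eta)r^\lambda M$. A bin of level $\lambda$ has capacity between $(r^{\lambda-1}+r^\lambda)M$ and $1+\eta$ times that number.

*The levels are correct.* By (4.1) and $r^2<2r$, a bin of level $\lambda$ holds no job of a higher level and at most one job of level $\lambda$. Again by (4.1), one such job alone does not reach the lower bound on the load. So every bin has at least two jobs, and exactly two because $n=2m$. Their levels sum to at most $2\lambda-1$. The sum of the levels of all jobs equals the sum of $2\lambda-1$ over all bins. Therefore every bin of level $\lambda$ has one job of level $\lambda-1$ and one of level $\lambda$.

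*The loads are exact.* The load and the capacity of such a bin are integral combinations of $r^{\lambda-2},\dots,r^{\lambda+1}$. So they are multiples of $r^\lambda/(a^2b)$. The permitted excess is $\epsilon c_i\le2\epsilon r^\lambda M<r^\lambda/(a^2b)$. Thus no bin is overfilled. As the total size equals the total capacity, every bin is filled exactly.

*The positions are correct.* Let the bin join nodes at positions $x_0'$ and $x_0$ on levels $\lambda-1$ and $\lambda$, and let its jobs have positions $x'$ and $x$. The positions contribute
$$r^{\lambda-1}\Lambda x'+r^\lambda\Lambda x=4Kr^\lambda(bx'+ax)$$
to the load. The offset parts of the load and of the capacity both lie in $[0,2Kr^\lambda]$. Hence $bx'+ax=bx_0'+ax_0$, and so $(x',x)=(x_0'-ja,\,x_0+jb)$ for an integer $j$. If $j\ne0$, then $|x-x'|\ge a+b-5>5\ge|x_0-x_0'|$. The identity
$$(a+b)(bx'^2+ax^2)=(bx'+ax)^2+ab(x-x')^2$$
now gives
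$$r^{\lambda-1}x'^2+r^\lambda x^2\ge r^{\lambda-1}x_0'^2+r^\lambda x_0^2,$$
with equality only for $j=0$. Summed over all bins, the two sides are equal, because each node has as many jobs as incident bins. So $j=0$ for every bin. A node is determined by its level and position, so the packing is regular. ∎

*Proof of Theorem 1.2.* If $G$ has a clique of size $k$, then Lemmas 4.1 and 4.2 give a regular packing, and the instance is balanced. If some schedule has all completion times in $[\beta,1+\epsilon]$, then it is regular by Lemma 4.3, and the same two lemmas give a clique. ∎

## 5. Arbitrary instances

To prove Theorem 1.3 we satisfy the lower bounds separately and then merge the result with a schedule of small makespan. Sort the processors by increasing speed and the jobs by increasing size. Put $b_i=T_1s_i$ and $c_i=T_2s_i$. Call job $j$ *long* for bin $i$ if $p_j\ge b_i/2$, and *short* otherwise.

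**Lemma 5.1.** *Under the assumption of Theorem 1.3, we can find in polynomial time disjoint job sets $X_1,\dots,X_m$ such that each $X_i$ is either one job that is long for $i$ and has size at most $c_i$, or a set of jobs that are short for $i$ and have total size at least $b_i/2$.*

*Proof.* For a set $Z$ of bins consider the following rule. The bins of $Z$, in increasing order, each take the first untaken job that is long for them. Call $Z$ *good* if each $i\in Z$ obtains a job of size at most $c_i$ and, for every bin $i$, the untaken jobs that are short for $i$ have total size at least $\sum_{h\le i,\,h\notin Z}b_h$.

We first show that a good set exists. The assumed schedule gives disjoint sets $Y_i$, each of which is either one long job of size at most $c_i$ or a set of short jobs of total size at least $b_i$. Go through the bins in increasing order. Suppose that $Y_i=\{j\}$ is of the first kind, but the rule would choose an earlier job $j'$. This job lies in no earlier set. Put $Y_i=\{j'\}$. If $j'$ lay in a later set $Y_h$, replace it there by $j$, and reduce $Y_h$ to $\{j\}$ if $j$ is long for $h$. Since $p_{j'}\le p_j\le c_i\le c_h$, all sets remain of one of the two kinds. At the end, the bins with sets of the first kind form a good set.

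A good set can be found by dynamic programming. After deciding on bins $1,\dots,i$, let $q$ be the index of the last job taken, or 0 if there is none. Let $V$ be the total size of the taken jobs plus $\sum_{h\le i,\,h\notin Z}b_h$. Among the jobs that are long for $i$, exactly those of index at most $q$ have been taken. So $q$ determines the next job that the rule would take. Later bins take no job that is short for $i$. The condition for bin $i$ therefore says that $V$ is at most the total size of the jobs that are short for $i$ or have index at most $q$. Hence it suffices to store the least feasible $V$ for each pair $(i,q)$.

Given a good set $Z$, the bins outside $Z$ take untaken short jobs, in increasing order of $i$, until they have volume at least $b_i/2$. Bin $i$ uses less than $b_i$, so the supply never runs out. ∎

*Proof of Theorem 1.3.* The argument resembles the merging of two matchings by Mendelsohn and Dulmage [18]. Use an EPTAS to obtain a schedule of length at most $(1+\epsilon)OPT\le(1+\epsilon)T_2$. While some bin $i$ has load below $b_i/2$, choose a job $j\in X_i$ that lies in another bin $h$.

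If $j$ is short for $i$, move it to $i$. The new load of $i$ is below $b_i\le c_i$. If $j$ is long for $i$, exchange it with the entire content of $i$. The new load of $i$ is $p_j\le c_i$. In both cases the load of $h$ decreases, so the bound on the makespan is preserved.

Each step increases the number of pairs $(i,j)$ for which $j\in X_i$ lies in bin $i$. For an exchange this holds because $X_i=\{j\}$. So the process stops after at most $n$ steps, with all completion times in $[T_1/2,(1+\epsilon)T_2]$. ∎
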